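\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mh}{\widehat{m}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Cs}{C^{\star}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator*{\argmin}{argmin}

\title{The slope heuristics without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
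\maketitle

\begin{abstract}
The slope heuristics calibrates a penalty by locating the constant at which the
selected dimension collapses, and doubling it. In fixed-design regression,
Theorem~1 of Arlot's survey justifies this for independent sub-Gaussian noise.
We show that the method can work with neither independence nor any moment.
Suppose that the noise is exchangeable, that the collection is made of few
chains of models, and that leverages are nearly proportional to dimensions.
Then the dimension jumps at an explicit random constant, and twice this constant
gives a first-order optimal oracle inequality. In an example with infinite
variance, no deterministic constant and no residual-based version of Mallows'
$C_p$ even keeps the ratio to the oracle loss bounded. For nested models, we
give a necessary and sufficient condition for the jump to be sharp. Finally, for
arbitrary collections, we extend the theorem of the survey to every i.i.d.\
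noise with a finite variance, keeping an exponentially small failure
probability.
\end{abstract}

\section{Introduction}

Penalties for model selection usually contain a constant that depends on the
noise. Birg\'e and Massart (2007) found a way to read it from the data. Too
small a constant selects a huge model, the selected dimension drops at a
critical value, and the best constant is twice that value. For least-squares
regression on a fixed design, the reference statement is Theorem~1 of Arlot
(2019a), to which we refer as \emph{the survey}. For independent Gaussian or
sub-Gaussian noise and polynomially many models, it places the jump at the noise
variance $\sigma^2$, up to an approximation error and a relative error of order
$\sqrt{\log(n)/n}$. It also gives an oracle inequality with leading constant
close to one for constants near $2\sigma^2$.

Section~8.2 of the survey conjectures that some moment assumption is almost
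unavoidable, at least for deterministic penalty shapes, and reports that nothing
is known about minimal penalties under a second moment only. Yet the algorithm
never uses $\sigma^2$, and it can be run on data that have no variance.

\paragraph{Goals} We want to determine what the slope heuristics really requires
from the noise, and what it estimates when $\sigma^2$ does not exist.

\paragraph{Contributions}
\begin{enumerate}
\item Theorem~\ref{thm.exch} proves the dimension jump, the risk jump and the
first-order optimal oracle inequality for \emph{every exchangeable noise}, with
the usual penalty shape. Its error levels do not depend on the law of the noise.
The critical constant is random, and in general it is not the empirical variance
of the noise. The price is two conditions on the collection, neither of which
can be dropped.
\item Theorem~\ref{thm.iff} characterizes the sharp jump for nested models: it
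occurs if and only if the dispersion of the leverages, multiplied by the share
of the noise energy carried by the largest error, tends to zero.
\item Theorem~\ref{thm.var} treats all the collections of the survey under a
finite variance. It contains Theorem~1 of the survey up to numerical constants.
A fourth moment suffices to get the Gaussian window for the jump, and the
logarithm disappears for nested models.
\item Proposition~\ref{pro.cp} gives a regressogram problem in which the slope
heuristics is first-order optimal, whereas all deterministic constants and all
residual-based versions of $C_p$ fail.
\end{enumerate}

\section{The slope heuristics with a random noise level}

\subsection{Framework}

The data are $Y=F+\eps\in\R^n$, with $n\ge4$ and $F$ deterministic. We are given
a finite collection $(S_m)_{m\in\M}$ of distinct linear subspaces, with
dimensions $D_m$ and orthogonal projections $\Pi_m$. The estimator
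$\Fh_m=\Pi_mY$ has loss $\ell_m:=\|\Fh_m-F\|^2$; we do not divide losses by $n$.
For $C\ge0$, let
\[
\mh(C)\in\argmin_{m\in\M}\bigl\{\|Y-\Fh_m\|^2+CD_m\bigr\}.
\]
Ties are broken in any measurable way. The map $C\mapsto D_{\mh(C)}$ is
non-increasing.

We assume throughout that one model $S_{m_1}$, of dimension $N\ge1$, contains
all the others, and that some model has dimension at most $N/20$. The survey
takes $S_{m_1}=\R^n$. Put
\[
a_m:=(\Pi_{m_1}-\Pi_m)F,\qquad b_m:=\|a_m\|^2,\qquad
\B:=\frac1N\min_{m:\,D_m\le N/20}b_m .
\]
A \emph{chain} is a family of subspaces totally ordered by inclusion. The
\emph{width} $w(t)$ is the smallest positive number of chains that cover the
models of dimension at most $t$. Thus $w(t)\le\card\M$, and $w\equiv1$ for
nested models. The letter $L$ denotes numerical constants, at least $1$, that
may change from line to line. We write $\one=(1,\dots,1)$ and $\E[X;A]$ for the
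expectation of $X$ restricted to the event $A$.

Our main setting is
\begin{equation}\tag{\textbf{HE}}\label{HE}
\text{$\eps$ is exchangeable, and $\one\in S_m$ for all $m\in\M$.}
\end{equation}
The intercept replaces the assumption that the noise is centered. Under
\eqref{HE}, let
\[
\bar\eps:=\frac1n\sum_i\eps_i,\qquad z:=\eps-\bar\eps\one,\qquad
s^2:=\frac1n\|z\|^2 .
\]
We assume $s>0$ almost surely; otherwise one conditions on $s>0$, which
preserves exchangeability. Section~\ref{sec.var} does not assume \eqref{HE}, and
there we set $z:=\eps$.

\subsection{Minimal and optimal penalties}

Let $Q_m:=\|\Pi_mz\|^2$ and $\Lambda_m:=\langle z,a_m\rangle$. In both settings,
orthogonality gives
\begin{align}
\|Y-\Fh_m\|^2&=\|Y-\Fh_{m_1}\|^2+Q_{m_1}+b_m+2\Lambda_m-Q_m,\label{eq.rss}\\
\ell_m&=\|F-\Pi_{m_1}F\|^2+\|\eps-z\|^2+b_m+Q_m.\label{eq.loss}
\end{align}
If $\Lambda_m$ is negligible, then $Q_m$ is a minimal penalty and $2Q_m$ is an
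optimal one. The classical argument replaces $Q_m$ by its expectation. But all
that is needed is $Q_m\approx\Cs D_m$ with the same $\Cs$ for all $m$, and $\Cs$
may be random.

The diagonal part of $Q_m$ is $\sum_i\Pi_m(i,i)z_i^2$. Suppose that the
leverages satisfy $n\Pi_m(i,i)\approx\phi_iD_m$ for some \emph{profile} $\phi$,
that is, a deterministic vector with positive entries of average $1$. The
natural candidate is then
\begin{equation}\label{eq.Cstar}
\Cs:=\frac1n\sum_{i=1}^n\phi_iz_i^2 .
\end{equation}
No law of large numbers is involved: a single outlier may dominate this sum.

\subsection{Data-driven penalty algorithm}

We study the threshold version of the algorithm, unchanged from the survey.

\begin{algo}\label{algo}
Input: $(\|Y-\Fh_m\|^2,D_m)_{m\in\M}$.
\begin{enumerate}
\item With $\Ch(T):=\inf\{C\ge0:D_{\mh(C)}\le T\}$, compute $\Ch:=\Ch(N/2)$.
\item Output $\mh(2\Ch)$.
\end{enumerate}
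\end{algo}

\subsection{A deterministic lemma}

The next lemma isolates the comparisons made in steps 2 and 3 of the proof in
the survey. For $\theta\in(0,1)$ and $c>1+\theta$, let
\[
A(c,\theta):=\frac{1+\theta}{1-\theta}\cdot
\frac{\max\{1,c-1\}+\theta}{\min\{1,c-1\}-\theta}.
\]
Note that $A(c,\theta)\to1$ as $(c,\theta)\to(2,0)$. More precisely,
\begin{equation}\label{eq.A}
A(c,\eta/12)\le(1+2\eta)(1+\eta/2)\le1+3\eta
\qquad\text{if }|c-2|\le\eta\le1/2 .
\end{equation}

\begin{lemma}\label{le.det}
Let $\Cs>0$ be any number, and $\err(m):=|Q_m-\Cs D_m|+2|\Lambda_m|$.
\begin{enumerate}
\item[(i)] Assume $\err(m)\le b_m+tN$ for all $m$, where $t>0$. Then
\begin{equation}\label{eq.det}
(C-\Cs)(D_{\mh(C)}-D_m)\le2b_m+2tN\qquad\text{for all $C\ge0$, $m\in\M$.}
\end{equation}
In particular, $D_{\mh(C)}\ge9N/10$ if $C\le\Cs-20t$, and $D_{\mh(C)}\le N/10$
if $C\ge\Cs+40t+40\B$.
\item[(ii)] Assume $\err(m)\le\theta(b_m+\Cs D_m)+\Gamma$ for all $m$, where
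$\theta\in(0,1)$ and $\Gamma\ge0$. Then
$\ell_{\mh(C)}\le A(C/\Cs,\theta)(\min_m\ell_m+4\Gamma)$ for all
$C>(1+\theta)\Cs$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq.rss}, $\mh=\mh(C)$ minimizes $G_C(m):=b_m+2\Lambda_m-Q_m+CD_m$,
and
\begin{equation}\label{eq.G}
|G_C(m)-b_m-(C-\Cs)D_m|\le\err(m).
\end{equation}
In case (i), $G_C(\mh)\le G_C(m)$ yields Eq.~\eqref{eq.det}. We apply it to
$m_1$, for which $b_{m_1}=0$, and to a model attaining $\B$.

In case (ii), let $R_m=b_m+\Cs D_m$, and let $c_-\le c_+$ be the two numbers $1$
and $C/\Cs-1$. Eq.~\eqref{eq.G} gives
$(c_--\theta)R_{\mh}\le(c_++\theta)R_m+2\Gamma$. Moreover
$|b_m+Q_m-R_m|\le\theta R_m+\Gamma$ for all $m$. With $A=A(C/\Cs,\theta)$, we
get
\[
b_{\mh}+Q_{\mh}\le A(b_m+Q_m+\Gamma)+\frac{2(1+\theta)}{c_--\theta}\Gamma+\Gamma
\le A(b_m+Q_m+4\Gamma).
\]
The other terms of Eq.~\eqref{eq.loss} are non-negative and free of $m$, and
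$A\ge1$.
\end{proof}

\section{Exchangeable noise}\label{sec.exch}

\subsection{What can be proved without moments}

For a profile $\phi$ and $r\ge1$, define
\[
\lambda(r):=\frac1n\sum_{i=1}^n\max_{m\in\M}
\frac{|n\Pi_m(i,i)-\phi_iD_m|}{D_m+r},
\qquad
\omega(r)^2:=\sum_{j\ge1}\frac{w(2^jr)\log^2(e2^jr)}{2^jr}.
\]
These numbers involve neither the signal nor the noise. For nested models,
$\omega(r)\le L\log(er)/\sqrt r$. More generally, $\omega(r)\to0$ as
$r\to\infty$ if $w(t)=O(t^a)$ with $a<1$.

\begin{theorem}\label{thm.exch}
Assume \eqref{HE}. Let $\phi$ be a profile, $\phi_0:=\min_i\phi_i$, and let
$\Cs$ be given by Eq.~\eqref{eq.Cstar}. For $\alpha\in(0,1)$ and $r\ge1$, put
\[
\delta:=\frac{\lambda(N)+L\omega(N)}{\alpha\phi_0},\qquad
\theta:=\frac{\lambda(r)+L\omega(r)}{\alpha\phi_0},
\]
where $L$ is a numerical constant, and assume $\delta,\theta<1$. Then, on an
event of probability at least $1-2\alpha$,
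\begin{align}
\forall C\in[0,(1-80\delta)\Cs],&\qquad D_{\mh(C)}\ge\frac{9N}{10}
\quad\text{and}\quad\ell_{\mh(C)}\ge\frac78\Cs N,\label{eq.below}\\
\forall C\ge(1+80\delta)\Cs+40\B,&\qquad D_{\mh(C)}\le\frac N{10},
\label{eq.above}\\
\forall C>(1+\theta)\Cs,&\qquad\ell_{\mh(C)}\le
A\Bigl(\frac C{\Cs},\theta\Bigr)\Bigl(\min_{m\in\M}\ell_m+4\theta r\Cs\Bigr).
\label{eq.oracle}
\end{align}
\end{theorem}

\paragraph{Consequence for Algorithm~\ref{algo}}
Eq.~\eqref{eq.below}--\eqref{eq.above} locate $\Ch$ near $\Cs$, and
Eq.~\eqref{eq.oracle} holds for all $C$ at once, so it applies to $2\Ch$. In
asymptotic statements, the signal, the collection and the law of the noise may
all depend on $n$.

\begin{corollary}\label{cor}
Assume \eqref{HE}, that $\phi_0$ stays bounded away from $0$, that
$\lambda(N)+\omega(N)\to0$, and that $\B=o_P(s^2)$. Assume also that some
deterministic $r_n\ge1$ satisfies
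\[
\lambda(r_n)+\omega(r_n)\to0\qquad\text{and}\qquad
r_ns^2=O_P\Bigl(\min_m\{b_m+s^2D_m\}\Bigr).
\]
Then $\Ch/\Cs\to1$ and $\ell_{\mh(2\Ch)}/\min_m\ell_m\to1$ in probability.
\end{corollary}

The two conditions on the signal are the usual ones, with $s^2$ in place of
$\sigma^2$. A model of moderate dimension approximates $F$ almost as well as the
largest one, and the oracle risk is large compared with the cost of one
parameter.

\paragraph{Examples} The following collections are nested.
\begin{enumerate}
\item \emph{Constant leverages.} Take the trigonometric polynomials of degree at
most $k<n/2$ on a regular grid of the circle, together with $\R^n$. Then
$\Pi_m(i,i)=D_m/n$, so $\lambda\equiv0$ and $\Cs=s^2$ for $\phi=\one$. The same
is true of any models invariant under a transitive group of permutations. For
fixed $\alpha$, $\delta$ is of order $\log(n)/\sqrt n$, and the remainder term
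of Eq.~\eqref{eq.oracle} is of order $s^2\theta^{-1}\log^2(e/\theta)$. These
bounds are the same for Cauchy and for Gaussian noise.

\item \emph{Regressograms on a non-uniform design.} Let $g$ be a positive
Lipschitz density on $[0,1]$, and $x_i$ its quantile of order $(i-1/2)/n$. Take
the regressograms on the regular partitions of $[0,1]$ with $D=1,2,4,\dots,N$
cells, where $N=o(n)$. The leverage of $x_i$ is the inverse of the number of
points in its cell, and this number is $(n/D)[g(x_i)+O(1/D+D/n)]$. Since
$n^{-1}\sum_i1/g(x_i)=1+O(1/n)$, the profile $\phi_i\propto1/g(x_i)$ gives
$\lambda(r)=O(1/r+N/n)$.

\item \emph{Ordered variable selection.} For $0\le k<n$, let $S_k$ be spanned by
$\one$ and the first $k$ columns of a standard Gaussian matrix, independent of
$\eps$, on which we condition. Let $T_k$ be the partial sums of independent
$\chi^2_1$ variables. By rotation invariance, $(n\Pi_k(i,i)-D_k)_k$ has the law
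of $((n-1)T_k/T_{n-1}-k)_k$, which is the conditional expectation of $(T_k-k)_k$
given $(T_k/T_{n-1})_k$. Jensen's inequality, followed by Doob's inequality on
dyadic ranges of $k+r$, gives $\E\lambda(r)\le L/\sqrt r$ for $\phi=\one$.
\end{enumerate}

\paragraph{Comments on the assumptions on $\M$}
Theorem~\ref{thm.iff} below shows that a condition on the leverages is
necessary. The condition on the width is sharp up to logarithms. When $N=n$, we
have $\omega(n)\to0$ as soon as $w(n)=o(n/\log^2n)$. Now let $n$ be even, and
partition the pairs of $\{1,\dots,n\}$ into $n-1$ perfect matchings. Take as
models $\R\one$, $\R^n$ and, for each matching, the vectors that are constant on
its pairs. Then $\lambda\equiv0$ and $w(n)=n-1$. If $F=0$ and $\eps$ is the
indicator of a uniformly chosen pair, some model of dimension $n/2$ contains
$Y$. Hence $D_{\mh(C)}\le n/2$ for all $C>0$, in contrast with
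Eq.~\eqref{eq.below}.

\subsection{Bibliographical remarks}

\paragraph{Minimal penalties}
Theorem~1 of the survey builds on Birg\'e and Massart (2007), Arlot and Massart
(2009), and Arlot and Bach (2011). Arlot (2019b, Theorem~R.1) allows the largest
model to be biased and smaller than $\R^n$, still for sub-Gaussian noise. He
does not require this model to contain the others, and he obtains a shrinking
window when $N\gg\sqrt{n\log n}$. For dependent Gaussian noise, Caron, Dedecker
and Michel (2020) study penalties that they calibrate by the slope heuristics in
simulations.

\paragraph{Oracle inequalities}
Li (1987) and Baraud (2000) analyze $C_p$-type criteria under moments of order
larger than two, and Peng (2025) does so for model averaging. The role of the
leverages under heteroscedastic noise appears in Andrews (1991). That ordered
families need no union bound is known from Kneip (1994), and Bellec (2019b)
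stresses it in his discussion of the survey. We know of no earlier result on
minimal penalties with an infinite variance.

\paragraph{Permutation moments}
Conditioning on the unordered errors is a classical device. Box and Watson
(1962) used it to show that the sensitivity of the $F$-test to non-normality
depends on the product of a kurtosis and a measure of dispersion of the
leverages; see also Atiqullah (1962). Step~1 below and the variance formula in
Section~\ref{sec.iff} are computations of this kind.

\subsection{Proof of Theorem~\ref{thm.exch} and Corollary~\ref{cor}}

Let $\cS$ be the $\sigma$-field generated by the order statistics of $\eps$.
Given $\cS$, the number $s$ is fixed and $z$ is a uniformly permuted vector with
sum zero. In steps 1--4, expectations are conditional on $\cS$, and we rescale
$F$ and $\eps$ so that $s=1$. For a matrix $P$, let
$\off(P):=\sum_{i\ne j}P_{ij}z_iz_j$. With $P_m:=\Pi_m-\one\one^\top/n$, we have
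\begin{equation}\label{eq.Q}
Q_m=\sum_i\Pi_m(i,i)z_i^2-s^2+\off(P_m).
\end{equation}

\paragraph{Step 1: second moments that do not depend on the noise}
Let $a\perp\one$, and let $P$ be an orthogonal projection of rank $k$ with
$P\one=0$. We claim that
\begin{equation}\label{eq.mom}
\E\langle z,a\rangle^2\le2\|a\|^2\qquad\text{and}\qquad\E\off(P)^2\le18k.
\end{equation}
The first bound follows from $\E z_1^2=1$ and $\E z_1z_2=-1/(n-1)$. For the
second, let $M=\sum_iz_i^4\in[0,n^2]$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Since
$\sum_iz_i=0$,
\[
\E z_1^2z_2^2=\frac{n^2-M}{(n)_2},\qquad
\E z_1^2z_2z_3=\frac{2M-n^2}{(n)_3},\qquad
\E z_1z_2z_3z_4=\frac{3(n^2-2M)}{(n)_4}.
\]
Put $T=\sum_{i\ne j}P_{ij}^2$ and $U=\sum_iP_{ii}^2$, so that $T+U=k$. We expand
$\off(P)^2$, sort the terms by the number of shared indices, and use
$\sum_{j\ne i}P_{ij}=-P_{ii}$:
\[
\E\off(P)^2=2T\,\E z_1^2z_2^2+4(U-T)\,\E z_1^2z_2z_3
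+(k^2-4U+2T)\,\E z_1z_2z_3z_4 .
\]
As $n\ge4$, the three terms are at most $8k/3$, $8k/3$ and
$3k(n+2)n^2/(n)_4\le12k$.

\paragraph{Step 2: maximum along a chain}
We use the Rademacher--Menshov argument. Let $X_0=0,X_1,\dots,X_k$ satisfy
$\E(X_l-X_{l'})^2\le t_l-t_{l'}$ for $l'\le l$, where $0=t_0\le\dots\le t_k$.
There are $J=1+\lceil\log_2k\rceil$ generations of dyadic intervals of indices,
and each $X_l$ is a sum of at most one dyadic increment per generation. Within a
generation, the second moments of the increments add up to at most $t_k$. By the
Cauchy--Schwarz inequality, $\E\max_lX_l^2\le J^2t_k$.

A chain of models of dimension at most $R$ has at most $R$ members. For
$S_{m'}\subset S_m$, the matrix $P_m-P_{m'}$ is a projection of rank
$D_m-D_{m'}$ that kills $\one$, and $\|a_{m'}-a_m\|^2=b_{m'}-b_m$. So
Eq.~\eqref{eq.mom} lets us apply the above bound to $\off(P_m)$ going up the
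chain, and to $\Lambda_m$ going down. Summing over $w(R)$ chains,
\begin{equation}\label{eq.chain}
\E\max_{m:\,D_m\le R}\off(P_m)^2+\E\max_{m:\,b_m+D_m\le R}\Lambda_m^2
\le Lw(R)R\log^2(eR),
\end{equation}
where an empty maximum is zero.

\paragraph{Step 3: peeling}
Group the models according to the integer $j\ge1$ such that $D_m+r$, respectively
$b_m+D_m+r$, lies in $[2^{j-1}r,2^jr)$. We apply Eq.~\eqref{eq.chain} with
$R=2^jr$, divide by $(R/2)^2$, sum over $j$ and take square roots:
\begin{equation}\label{eq.peel}
\E\max_m\frac{|\off(P_m)|}{s^2(D_m+r)}
+\E\max_m\frac{2|\Lambda_m|}{b_m+s^2(D_m+r)}\le L\omega(r).
\end{equation}

\paragraph{Step 4: the diagonal part}
By the triangle inequality,
\[
\max_m\frac{\bigl|\sum_i\Pi_m(i,i)z_i^2-\Cs D_m\bigr|}{D_m+r}
\le\frac1n\sum_iz_i^2\max_m\frac{|n\Pi_m(i,i)-\phi_iD_m|}{D_m+r},
\]
and the right-hand side has expectation $\lambda(r)$. Define
\[
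\Theta(r):=\max_m\frac{|Q_m-\Cs D_m|}{s^2(D_m+r)}
+\max_m\frac{2|\Lambda_m|}{b_m+s^2(D_m+r)}.
\]
Eq.~\eqref{eq.Q}, Eq.~\eqref{eq.peel} and $1/r\le\omega(r)$ give
$\E\Theta(r)\le\lambda(r)+L\omega(r)$. This bound is deterministic, so it also
holds unconditionally.

\paragraph{Step 5: conclusion}
By Markov's inequality, $\Theta(N)\le\phi_0\delta$ and
$\Theta(r)\le\phi_0\theta$ with probability at least $1-2\alpha$. Since
$\phi_0\le1$ and $\phi_0s^2\le\Cs$, on this event we have, for all $m$,
\begin{gather}
|Q_m-\Cs D_m|\le2\delta\Cs N,\qquad\err(m)\le b_m+2\delta\Cs N,\label{eq.e1}\\
\err(m)\le\theta(b_m+\Cs D_m)+\theta r\Cs.\label{eq.e2}
\end{gather}
Lemma~\ref{le.det} with $t=2\delta\Cs$ and $\Gamma=\theta r\Cs$ gives the two
bounds on $D_{\mh(C)}$ and Eq.~\eqref{eq.oracle}. If the range of $C$ in
Eq.~\eqref{eq.below} is not empty, then $\delta\le1/80$, and in this range
$\ell_{\mh(C)}\ge Q_{\mh(C)}\ge(9/10-1/40)\Cs N=7\Cs N/8$. This proves
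Theorem~\ref{thm.exch}.

For Corollary~\ref{cor}, take $r=r_n$ and let $\alpha\to0$ so slowly that
$\delta,\theta\to0$. As $\B/\Cs\le\B/(\phi_0s^2)=o_P(1)$, we get $\Ch/\Cs\to1$,
hence $A(2\Ch/\Cs,\theta)\to1$, in probability. Let
$R^\star=\min_m\{b_m+s^2D_m\}$. Since $\E[\Cs\mid\cS]=s^2$, we have
$\theta r_n\Cs=o_P(R^\star)$. By Eq.~\eqref{eq.e2},
$\min_m\ell_m\ge(1-\theta)\phi_0R^\star-\theta r_n\Cs$. So the remainder term in
Eq.~\eqref{eq.oracle} is $o_P(\min_m\ell_m)$. \qed

\section{When is the jump sharp?}\label{sec.iff}

\subsection{A necessary and sufficient condition}

Consider one quantity attached to the collection and one attached to the noise:
\[
\nu_n^2:=\max_{m\in\M}\frac1n\sum_{i=1}^n\Bigl(\Pi_m(i,i)-\frac{D_m}n\Bigr)^2,
\qquad\pi_n:=\frac{\max_iz_i^2}{\|z\|^2}.
\]

\begin{theorem}\label{thm.iff}
Assume \eqref{HE}, that the models are nested with $S_{m_1}=\R^n$, and that some
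deterministic $m_2\in\M$ satisfies $D_{m_2}=o(n)$ and $b_{m_2}=o_P(ns^2)$. The
following are equivalent.
\begin{enumerate}
\item[(a)] There are positive random variables $\widetilde C_n$ such that
$\Ch(\rho n)/\widetilde C_n\to1$ in probability for every $\rho\in(0,1)$.
\item[(b)] $\Ch(\rho n)/s^2\to1$ in probability for every $\rho\in(0,1)$.
\item[(c)] $\nu_n\pi_n\to0$ in probability.
\end{enumerate}
\end{theorem}

Thus the jump spreads out only when a dominant outlier and unequal leverages are
present together.

\paragraph{The i.i.d.\ case}
Let the $\eps_i$ be i.i.d.\ with a fixed non-degenerate law. O'Brien (1980)
proved that $\max_i\eps_i^2/\|\eps\|^2\to0$ in probability if and only if
$t\mapsto\E[\eps_1^2;|\eps_1|\le t]$ is slowly varying, that is, if and only if
the law is in the domain of attraction of the normal law. The same criterion
applies to $\pi_n$. This is clear if the variance is finite. If it is infinite,
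then $\|\eps\|^2/n\to\infty$, and the bound
$|\sum_i\eps_i|\le nt+\|\eps\|\card\{i:|\eps_i|>t\}^{1/2}$, valid for all $t>0$,
gives $\|\eps-z\|=o_P(\|\eps\|)$.

The models spanned by $\one$ and the first $k$ coordinate vectors have
$\nu_n\to1/2$. Therefore the jump is sharp for all nested collections as in
Theorem~\ref{thm.iff} exactly when the noise is in the domain of attraction of
the normal law.

\subsection{Proof of Theorem~\ref{thm.iff}}

Put $p_i=z_i^2/\|z\|^2$, $t_m=D_m/n$ and $H_m=\sum_i\Pi_m(i,i)p_i\in[0,1]$. Both
$t_m$ and $H_m$ are non-decreasing along the chain. By Eq.~\eqref{eq.Q}, and
Eq.~\eqref{eq.peel} with $r=n$, we have uniformly in $m$
\begin{equation}\label{eq.H}
Q_m=ns^2\bigl(H_m+o_P(1)\bigr),\qquad2|\Lambda_m|\le b_m+o_P(ns^2).
\end{equation}
Eq.~\eqref{eq.rss} then gives, again uniformly in $m$,
\begin{equation}\label{eq.H2}
1-H_m-o_P(1)\le\frac{\|Y-\Fh_m\|^2}{ns^2}\le1-H_m+\frac{2b_m}{ns^2}+o_P(1).
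\end{equation}

\paragraph{Step 1: reformulation of (c)}
The mean and variance of a linear permutation statistic give
\[
\E[H_m\mid\cS]=t_m,\qquad
\E[(H_m-t_m)^2\mid\cS]
=\frac1{n-1}\sum_i\bigl(\Pi_m(i,i)-t_m\bigr)^2\Bigl(\sum_jp_j^2-\frac1n\Bigr).
\]
We have $\pi_n^2\le\sum_jp_j^2\le\pi_n$, and $\nu_n$, $\pi_n$ and $|H_m-t_m|$
are at most $1$. Hence (c) is equivalent to
\begin{equation}\label{eq.d}
\max_m\E|H_m-t_m|\to0.
\end{equation}

\paragraph{Step 2: Eq.~\eqref{eq.d} implies (b), hence (a)}
Fix $k\ge1$ and group the models according to $\lceil kt_m\rceil$. In each
group, $H_m$ lies between its values at the smallest and at the largest model.
So
\[
\E\max_m|H_m-t_m|\le\frac1k+2k\max_m\E|H_m-t_m| .
\]
As $k$ is arbitrary, the left-hand side tends to $0$. By Eq.~\eqref{eq.H},
Lemma~\ref{le.det}(i) applies with $\Cs=s^2$ and $t=o_P(s^2)$. For fixed
$\eta\in(0,1)$, Eq.~\eqref{eq.det} with $m=m_1$ gives
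$D_{\mh((1-\eta)s^2)}=n-o_P(n)$, and with $m=m_2$ it gives
$D_{\mh((1+\eta)s^2)}=o_P(n)$. This proves (b).

\paragraph{Step 3: (a) implies Eq.~\eqref{eq.d}}
Fix $\eta\in(0,1)$. Under (a), with probability tending to one,
$D_{\mh(C)}\ge(1-\eta)n$ for all $C\le(1-\eta)\widetilde C_n$, and
$m':=\mh((1+\eta)\widetilde C_n)$ has dimension at most $\eta n$.

Comparing $m'$ with $m_1$ gives $\|Y-\Fh_{m'}\|^2\le(1+\eta)n\widetilde C_n$.
Moreover, $H_{m'}$ is at most the value of $H$ at the largest model of dimension
at most $\eta n$, and this value has expectation at most $\eta$. Since $\eta$ is
arbitrary, the lower bound in Eq.~\eqref{eq.H2} yields
$\widetilde C_n\ge(1-o_P(1))s^2$.

The function $\Phi(C)=\min_m\{\|Y-\Fh_m\|^2+CD_m\}$ is piecewise linear,
vanishes at $0$, and has derivative $D_{\mh(C)}$ almost everywhere. So
$\Phi(\widetilde C_n)\ge(1-\eta)^2n\widetilde C_n$ with probability tending to
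one, for each $\eta$. Hence, uniformly in $m$,
\[
\|Y-\Fh_m\|^2\ge n\widetilde C_n\bigl(1-t_m-o_P(1)\bigr)_+
\ge ns^2\bigl(1-t_m-o_P(1)\bigr).
\]
If $S_m\supset S_{m_2}$, then $b_m\le b_{m_2}$, and the upper bound in
Eq.~\eqref{eq.H2} gives $(H_m-t_m)_+=o_P(1)$ uniformly in such $m$. The variable
$H_m-t_m$ is centered and bounded, so $\E|H_m-t_m|=2\E(H_m-t_m)_+\to0$
uniformly. If $S_m\subset S_{m_2}$, then $\E|H_m-t_m|\le2t_{m_2}\to0$. \qed

\section{Arbitrary collections under a finite variance}\label{sec.var}

\subsection{Statement}

We now drop all conditions on leverages, width and intercept. In this section,
the $\eps_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2\in(0,\infty)$. Let
$\zeta=\eps_1^2/\sigma^2$. For $u\in[2,\infty]$ and $y>0$, put
\[
\tau(u):=\E[\zeta;\zeta>u],\qquad V(u):=\max\{1,\E[\zeta^2;\zeta\le u]\},\qquad
\kappa(y):=\inf_{u}\bigl\{\sqrt{yV(u)}+\tau(u)\bigr\}.
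\]
We always have $\kappa(y)\ge\sqrt y$, and $\kappa(y)\to0$ as $y\to0$.

\begin{theorem}\label{thm.var}
Assume $S_{m_1}=\R^n$, and let $x\ge1$.
\begin{enumerate}
\item[(i)] Let $\delta:=L\kappa(x/n)+(\|\eps\|^2/(n\sigma^2)-1)_+$. With
probability at least $1-2w(n)e^{-x}$,
\begin{align*}
\forall C\in[0,(1-80\delta)\sigma^2],&\qquad D_{\mh(C)}\ge\frac{9n}{10}
\quad\text{and}\quad\ell_{\mh(C)}\ge\frac78n\sigma^2,\\
\forall C\ge(1+160\delta)\sigma^2+40\B,&\qquad D_{\mh(C)}\le\frac n{10}.
\end{align*}
\item[(ii)] Let $u\in[2,\infty]$ and $K\ge1$ satisfy
$\E[\zeta^2e^{\zeta/K};\zeta\le u]\le K$; for finite $u$ one can take $K=2u$.
Put
\[
W:=\sigma^2Kx+n\sigma^2\tau(u)+\sum_{i:\,\eps_i^2>u\sigma^2}\eps_i^2 .
\]
With probability at least $1-4\card(\M)e^{-x}$, for all $\theta\in(0,1)$ and
$C>(1+\theta)\sigma^2$,
\[
\ell_{\mh(C)}\le A\Bigl(\frac C{\sigma^2},\theta\Bigr)
\Bigl(\min_{m\in\M}\ell_m+\frac{LW}\theta\Bigr).
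\]
\end{enumerate}
\end{theorem}

\paragraph{Size of the window}
Splitting $\zeta$ at $u$ shows that
$\E(\|\eps\|^2/(n\sigma^2)-1)_+\le\kappa(1/n)$, so $\E\delta\le L\kappa(x/n)$.
Hence, for any fixed noise law with a finite variance, $\Ch\to\sigma^2$ in
probability as soon as $\log w(n)=o(n)$ and $\B\to0$. If
$M_p=\E\zeta^{p/2}<\infty$ with $2<p\le4$, the choice $u=(M_p/y)^{2/p}$ gives
$\kappa(y)\le2M_p^{2/p}y^{1-2/p}$ for $y\le1/4$. For $p=4$ and nested models,
$\Ch-\sigma^2=O_P(\B+n^{-1/2})$. The order $n^{-1/2}$ cannot be improved, since
$\Ch=\|Y\|^2/n$ when the only models are $\{0\}$ and $\R^n$.

\paragraph{Comparison with the survey}
For sub-Gaussian noise, take $x=\gamma\log n$, $u=\infty$, and $K$ depending
only on the sub-Gaussian constant. Then $W=K\sigma^2x$ and, by Bernstein's
inequality, $\delta=O(\sqrt{x/n})$ with probability at least $1-e^{-x}$. With
Eq.~\eqref{eq.A}, we recover the five inequalities of Theorem~1 of the survey,
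up to constants.

The substance of Theorem~\ref{thm.var} is part (i), where no union bound is paid
on the large errors. Part (ii) is a plain truncation argument. Its remainder
term must grow with the tails for general collections: if $F=0$ and the models
are $\{0\}$, $\R^n$ and the coordinate axes, then
$\ell_{\mh(2\sigma^2)}\ge\max_i\eps_i^2$ whenever this maximum exceeds
$2\sigma^2$.

\subsection{Proof of Theorem~\ref{thm.var}}

The upper tail of $\|P\eps\|^2$ is heavy, but its lower tail is light. For part
(i) we only use lower tails, and we get upper bounds by passing to orthogonal
complements. We need the following variant of the Hanson--Wright inequality
(Rudelson and Vershynin, 2013). It is close to Theorem~3 of Bellec (2019a),
which essentially corresponds to $V=K$. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{le.hw}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\E\xi_i^2\le1$ and
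$\E[\xi_i^4e^{\xi_i^2/K}]\le V$, where $1\le V\le K$. For $y>0$, $a\in\R^n$ and
an orthogonal projection $P$ of rank $k$,
\begin{gather*}
\P\bigl(\langle a,\xi\rangle>2\sqrt{Ky}\,\|a\|\bigr)\le e^{-y},\\
\P\Bigl(\bigl|\|P\xi\|^2-\E\|P\xi\|^2\bigr|>L\bigl(\sqrt{Vky}+Ky\bigr)\Bigr)
\le2e^{-y}.
\end{gather*}
\end{lemma}

We assume $\sigma=1$ from now on.

\paragraph{Step 1: conditioning on the large errors}
Li, Pan and Zhou (2026, Lemma~B.2) use a similar conditioning to bound a
positive quadratic form below by a fraction of its trace; we need the whole
trace.

Let $v\in[2,\infty]$, $I=\{i:\eps_i^2>v\}$, and let $\cG$ be generated by $I$
and $(\eps_i)_{i\in I}$. Write $\eps=\mu+\xi$ with $\mu=\E[\eps\mid\cG]$. Put
$q=\P(\zeta>v)\le\tau(v)/2\le1/2$. For $i\in I$ we have $\mu_i=\eps_i$ and
$\xi_i=0$. For $i\notin I$ we have $\mu_i=\beta:=-\E[\eps_1;\zeta>v]/(1-q)$. The
Cauchy--Schwarz inequality gives $\beta^2\le2\tau(v)$, and Jensen's inequality
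gives $\beta^2\le(1-\tau(v))/(1-q)\le1$.

Given $\cG$, the $\xi_i$ are independent and centered. Outside $I$ their
variance is $(1-\tau(v))/(1-q)-\beta^2\in[1-3\tau(v),1]$. So, for a projection
$P$ of rank $k$,
\begin{equation}\label{eq.mean}
k-3k\tau(v)-\sum_{i\in I}P_{ii}\le\E\bigl[\|P\xi\|^2\mid\cG\bigr]\le k.
\end{equation}
Suppose that $1\le V'\le K'$ and $\E[\zeta^2e^{\zeta/K'};\zeta\le v]\le V'$.
Then Lemma~\ref{le.hw} applies to $\xi$, given $\cG$, with parameters $210K'$
and $210V'$. Indeed, $\xi_i^2\le2\eps_i^2+2$ outside $I$, and
$e^{\zeta/K'}\le e+\zeta^2e^{\zeta/K'}$, so
\[
\E\bigl[\xi_i^4e^{\xi_i^2/(210K')}\mid\cG\bigr]
\le16e\,\E\bigl[(\zeta^2+1)e^{\zeta/K'};\zeta\le v\bigr]
\le16e(2V'+e)\le210V'.
\]

\paragraph{Step 2: lower tail for one projection}
Fix $u$ with $V:=V(u)<\infty$, a projection $P$ of rank $k$, and $y\ge1$. We
claim that, with probability at least $1-4e^{-y}$,
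\begin{equation}\label{eq.lower}
\|P\eps\|^2\ge k-4k\tau(u)-L\sqrt{Vky}.
\end{equation}
If $Vk<4y$, the right-hand side is non-positive for $L\ge2$. Otherwise, apply
step~1 with $v=\min\{u,\sqrt{Vk/y}\}\ge2$, $K'=2v$ and $V'=2\min\{V,v\}$. This
is allowed because $\E[\zeta^2;\zeta\le v]\le\min\{V,v\}$. Note that
$y\le vy\le\sqrt{Vky}$. Also $k\tau(v)\le k\tau(u)+\sqrt{Vky}$, because
$\tau(v)\le\tau(u)+V/v$ when $v<u$.

By Lemma~\ref{le.hw}, with conditional probability at least $1-3e^{-y}$,
\[
\|P\xi\|^2\ge\E\bigl[\|P\xi\|^2\mid\cG\bigr]-L\sqrt{Vky}
\]
and
\[
\|P\mu\|^2+2\langle P\mu,\xi\rangle\ge\|P\mu\|^2-L\sqrt{vy}\,\|P\mu\|\ge-Lvy.
\]
Next, $\E\exp(\sum_{i\in I}P_{ii})\le\exp((e-1)qk)\le\exp(k\tau(v))$. So
$\sum_{i\in I}P_{ii}\le k\tau(v)+y$ with probability at least $1-e^{-y}$. Adding
the two displays and using Eq.~\eqref{eq.mean} proves Eq.~\eqref{eq.lower}.

\paragraph{Step 3: uniform bound along a chain}
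Complete a given chain into a full flag, with projections $P_0,\dots,P_n$ of
ranks $0,\dots,n$. Let $J=\lceil\log_2n\rceil$ and $P_k=P_n$ for $n<k\le2^J$.
For $0\le j\le J$, there are $2^j$ dyadic increments of generation $j$, and they
are projections of rank at most $2^{J-j}$. Apply Eq.~\eqref{eq.lower} to each of
them with $y=x+2j+2$. The total failure probability is at most
$\sum_j2^j\cdot4e^{-x-2j-2}\le e^{-x}$.

Every $P_l-P_k$ with $k\le l$ is an orthogonal sum of dyadic increments, with at
most two per generation. Hence, on this event,
\[
\|(P_l-P_k)\eps\|^2\ge l-k-4n\tau(u)-L\sum_{j=0}^J\sqrt{V2^{J-j}(x+2j+2)}
\ge l-k-Ln\kappa(x/n),
\]
provided $u$ attains the infimum defining $\kappa(x/n)$ within a factor $2$. We
use this for $P_k$ and for $P_n-P_k$. Since
$\|P_k\eps\|^2=\|\eps\|^2-\|(P_n-P_k)\eps\|^2$, we obtain
\begin{equation}\label{eq.flag}
\max_k\bigl|\|P_k\eps\|^2-k\bigr|\le n\delta .
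\end{equation}

\paragraph{Step 4: proof of (i)}
The spaces $S_m$ are covered by $w(n)$ chains, and so are the spaces
$S_m^+:=S_m+\R F$. With probability at least $1-2w(n)e^{-x}$,
Eq.~\eqref{eq.flag} holds for all these chains. Let $Q_m^+$ be the squared norm
of the projection of $\eps$ on $S_m^+$. As $S_m^+$ is the orthogonal sum of
$S_m$ and $\R a_m$, we have $\Lambda_m^2=b_m(Q_m^+-Q_m)$. Therefore
\[
2|\Lambda_m|\le b_m+Q_m^+-Q_m\le b_m+1+2n\delta\le b_m+3n\delta .
\]
So Lemma~\ref{le.det}(i) applies with $\Cs=1$ and $t=4\delta$, and it gives both
bounds on $D_{\mh(C)}$. If $0\le C\le1-80\delta$, then
$\ell_{\mh(C)}\ge Q_{\mh(C)}\ge(9/10-1/80)n\ge7n/8$.

\paragraph{Step 5: proof of (ii)}
Apply step~1 with $v=u$ and $K'=V'=K$. Then $\|\mu\|^2\le2W$ and, by
Eq.~\eqref{eq.mean}, $\E[\|\Pi_m\xi\|^2\mid\cG]$ is within $3W$ of $D_m$.
Lemma~\ref{le.hw} and a union bound show that, with probability at least
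$1-4\card(\M)e^{-x}$, all $m$ satisfy
\[
\bigl|\|\Pi_m\xi\|^2-D_m\bigr|\le L\bigl(\sqrt{D_mW}+W\bigr),\qquad
|\langle\xi,a_m\rangle|\le L\sqrt{b_mW}.
\]
By the Cauchy--Schwarz inequality and $\|\mu\|^2\le2W$, the same bounds hold for
$\eps$ in place of $\xi$, with a larger $L$. With $\Cs=1$, it follows that
$\err(m)\le\theta(b_m+D_m)+LW/\theta$ for all $\theta\in(0,1)$.
Lemma~\ref{le.det}(ii) concludes. \qed

\section{Related procedures: deterministic constants and Mallows' $C_p$}

With a finite variance, $\Ch$ is one estimator of $\sigma^2$ among many. Mallows'
$C_p$ is usually run with a residual-based one,
$\widehat\sigma^2_{m_0}=\|Y-\Fh_{m_0}\|^2/(n-D_{m_0})$. With an infinite
variance, the two procedures have different targets.

\begin{proposition}\label{pro.cp}
Consider example~2 of Section~\ref{sec.exch}, with $\min g<1/2$, $N$ of order
$\sqrt n$, and $F_i=x_i$. Let the $\eps_i$ be i.i.d.\ and symmetric, with
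$\P(|\eps_i|>t)=t^{-p}$ for $t\ge1$, where $p\in(1,2)$. Then the ratio
$\ell_{\mh(C)}/\min_m\ell_m$
\begin{enumerate}
\item[(i)] tends to $1$ in probability for $C=2\Ch$;
\item[(ii)] is not bounded in probability for any deterministic sequence
$C=C_n$;
\item[(iii)] is not bounded in probability for $C=2\widehat\sigma^2_{m_0}$,
however $m_0\in\M$ is chosen.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v_n=n^{2/p-1}$ and $d_n=(n/v_n)^{1/3}$, so that $v_n\to\infty$ and
$1\ll d_n\ll N$. The variables $k^{-2/p}\sum_{i\le k}\eps_i^2$ converge in law
to a positive stable variable, which is unbounded (Feller, 1971,
Section~XIII.6). By symmetry, $\|\eps-z\|^2=n\bar\eps^2$ has mean $\|\eps\|^2/n$
given $(|\eps_i|)_i$. So $s^2/v_n$ has the same limit law, and
$\|\eps-z\|^2=O_P(v_n)$.

The design points are spaced at distances of order $1/n$, so $\|F-\Pi_mF\|^2$ is
of exact order $n/D_m^2$. It differs from $b_m$ by $O(1)$. Note that
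$n/d_n^2=v_nd_n$. Distinguishing $D_m\ge d_n$ from $D_m<d_n$, we see that
Corollary~\ref{cor} applies with $r_n=d_n$. This proves (i).

We now work on the event of step~5 in the proof of Theorem~\ref{thm.exch}, with
$r=d_n$ and $\alpha,\delta,\theta\to0$. Eq.~\eqref{eq.e2}, for a model of
dimension of order $d_n$, gives $\min_m\ell_m=O_P(v_nd_n)=o_P(\Cs N)$. By
Eq.~\eqref{eq.below}, the ratio is therefore not bounded in probability whenever
\begin{equation}\label{eq.under}
\limsup_n\P\bigl(C\le(1-\eta)\Cs\bigr)>0\qquad\text{for some }\eta>0.
\end{equation}

For (ii), if $C_n/v_n$ has a bounded subsequence, Eq.~\eqref{eq.under} follows
from $\Cs\ge\phi_0s^2$. Otherwise $C_n/v_n\to\infty$. Eq.~\eqref{eq.G} and
Eq.~\eqref{eq.e2} give, for all $m$,
\[
(C_n-2\Cs)D_{\mh(C_n)}\le2b_m+C_nD_m+2d_n\Cs .
\]
Taking $D_m$ of order $\eta d_n$ with $\eta>0$ arbitrary shows that
$D_{\mh(C_n)}=o_P(d_n)$. The approximation error of $\mh(C_n)$, divided by
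$v_nd_n$, then tends to infinity in probability.

For (iii), $\|F\|^2\le n=o_P(\|z\|^2)$ implies
\[
\max_{m_0}\widehat\sigma^2_{m_0}\le\frac{(\|z\|+\|F\|)^2}{n-N}=(1+o_P(1))s^2 .
\]
Since $\min g<1/2$, there are $c>2$ and $c'\in(0,1)$ such that, for large $n$,
$\phi_i\ge c$ on a set $J$ of $\lfloor c'n\rfloor$ indices. Thus
$\Cs/s^2\ge c\sum_{i\in J}z_i^2/\|z\|^2$. This lower bound converges in law to
$cZ/(Z+Z')$, where $Z$ and $Z'$ are independent, positive and unbounded. The
limit exceeds $(c+2)/2$ with positive probability, so Eq.~\eqref{eq.under}
holds.
\end{proof}

In this example, residual-based $C_p$ falls below the minimal penalty when an
outlier lands where the design is sparse. The slope heuristics gives this
outlier its correct weight $\phi_i$ without being told the profile.

\section{Conclusion and open problems}

The slope heuristics needs the overfitting term $Q_m$ to be proportional to the
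dimension on the observed sample. It does not need $Q_m$ to concentrate. For the
dimension jump, proportionality can come from the noise (Theorem~\ref{thm.var})
or from the geometry of the models (Theorem~\ref{thm.exch}), and
Theorem~\ref{thm.iff} shows that there is no third mechanism for nested models.
Our results compare least-squares estimators with one another; with very heavy
tails, a robust estimator can of course be better than all of them.

Two questions remain. First, the width condition is sharp in the worst case, up
to logarithms, but it excludes some natural collections, such as all regular
regressograms, whose width is linear. A finer measure of complexity might cover
them. Second, Theorem~\ref{thm.iff} concerns the jump only. We do not have a
necessary and sufficient condition for the first-order optimality of
Algorithm~\ref{algo} under exchangeable noise.

\section*{References}
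\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.~W.~K. (1991). Asymptotic optimality of generalized $C_L$,
cross-validation, and generalized cross-validation in regression with
heteroskedastic errors. \emph{J. Econometrics}, 47:359--377.

Arlot, S. (2019a). Minimal penalties and the slope heuristics: a survey.
\emph{Journal de la SFdS}, 160(3). arXiv:1901.07277.

Arlot, S. (2019b). Rejoinder on: Minimal penalties and the slope heuristics: a
survey. arXiv:1909.13499.

Arlot, S. and Bach, F. (2011). Data-driven calibration of linear estimators with
minimal penalties. arXiv:0909.1884v2.

Arlot, S. and Massart, P. (2009). Data-driven calibration of penalties for
least-squares regression. \emph{J. Mach. Learn. Res.}, 10:245--279.

Atiqullah, M. (1962). The estimation of residual variance in quadratically
balanced least-squares problems and the robustness of the $F$-test.
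\emph{Biometrika}, 49:83--91.

Baraud, Y. (2000). Model selection for regression on a fixed design.
\emph{Probab. Theory Related Fields}, 117:467--493.

Bellec, P.~C. (2019a). Concentration of quadratic forms under a Bernstein moment
assumption. arXiv:1901.08736.

Bellec, P.~C. (2019b). Discussion: Concentration for ordered smoothers.
\emph{Journal de la SFdS}, 160(3):112--113.

Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model
selection. \emph{Probab. Theory Related Fields}, 138:33--73.

Box, G.~E.~P. and Watson, G.~S. (1962). Robustness to non-normality of
regression tests. \emph{Biometrika}, 49:93--106.

Caron, E., Dedecker, J., and Michel, B. (2020). Gaussian linear model selection
in a dependent context. arXiv:2005.01058.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, volume~II, second edition. Wiley.

Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.}, 22:835--866.

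Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and
generalized cross-validation: discrete index set. \emph{Ann. Statist.},
15:958--975.

Li, Y., Pan, G., and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically
$F$-distributed? arXiv:2610.12903.

O'Brien, G.~L. (1980). A limit theorem for sample maxima and heavy branches in
Galton--Watson trees. \emph{J. Appl. Probab.}, 17:539--545.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and
all-subset combination. arXiv:2505.02637.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and
sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.
\par\endgroup

\appendix
\section{Proof of Lemma~\ref{le.hw}}\label{app}

\paragraph{Comparison with a Gaussian mixture}
Let $U$ equal $K$ with probability $V/K^2$, and $1$ otherwise. Then
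$1\le U\le K$, $\E U^2\le2V$, and $\E U^j\ge VK^{j-2}$. The assumption gives
$\E\xi_i^{2j}\le(j-2)!\,VK^{j-2}$ for $j\ge2$. Using $e^y\le1+y+2(\cosh y-1)$
and $2(j-2)!\,j!\le(2j)!$, we get for all real $t$
\begin{equation}\label{eq.mix}
\E e^{t\xi_i}\le1+2\sum_{j\ge1}\frac{t^{2j}\E\xi_i^{2j}}{(2j)!}
\le\E e^{t^2U}=\E e^{t\sqrt{2U}g},
\end{equation}
where $g$ is standard Gaussian and independent of $U$. In particular
$\E e^{\langle a,\xi\rangle}\le e^{K\|a\|^2}$, and Chernoff's bound gives the
first inequality of the lemma.

\paragraph{Off-diagonal part}
Let $X=\sum_{i\ne j}P_{ij}\xi_i\xi_j$, and let $\xi'$ be an independent copy of
$\xi$. The decoupling inequality (Vershynin, 2018, Theorem~6.1.1 and
Remark~6.1.3) states that $\E f(X)\le\E f(4\langle\xi,P\xi'\rangle)$ for convex
$f$. Applying Eq.~\eqref{eq.mix} to the coordinates of $\xi$, and then to those
of $\xi'$, gives
\[
\E e^{tX}\le\E e^{8t\langle g,Bg'\rangle},\qquad B_{ij}=\sqrt{U_iU_j'}\,P_{ij}.
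\]
Here $g$ and $g'$ are standard Gaussian vectors, the $U_i$ and $U_j'$ are copies
of $U$, and all are independent. The singular values $\beta_l$ of $B$ are at
most $K$. Since $\sum_jP_{ij}^2=P_{ii}$,
\[
\sum_l\beta_l^2=\sum_{i,j}U_iU_j'P_{ij}^2
\le\frac12\sum_iP_{ii}\bigl(U_i^2+U_i'^2\bigr).
\]
Let $|t|\le1/(12K)$. The expectation over $g$ and $g'$ equals
$\prod_l(1-64t^2\beta_l^2)^{-1/2}$, which is at most
$\exp(64t^2\sum_l\beta_l^2)$. As $32t^2U^2\le1/4$, we have
\[
\E\exp(32t^2P_{ii}U^2)\le1+64t^2P_{ii}\E U^2\le\exp(128t^2VP_{ii}).
\]
Hence $\E e^{tX}\le\exp(256t^2Vk)$.

\paragraph{Diagonal part and conclusion}
Let $X'=\sum_iP_{ii}(\xi_i^2-\E\xi_i^2)$. From $e^y\le1+y+y^2e^{|y|}/2$ and
$\sum_iP_{ii}^2\le k$, we get $\E e^{tX'}\le\exp(t^2Vk/2)$ for $|t|\le1/K$. By
the Cauchy--Schwarz inequality, $\E e^{t(X+X')}\le\exp(513t^2Vk)$ for
$|t|\le1/(24K)$. Since $X+X'=\|P\xi\|^2-\E\|P\xi\|^2$, Chernoff's bound gives
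the second inequality. \qed

\end{document}
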